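# Continuous feedback of the economic cost: an obstruction at saddle optima and a generic converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle-based economic predictive control computes the input from finitely many past inputs and measured costs. This paper asks when a continuous law of this kind can stabilize the optimal steady state from every initial condition. We consider plants on a compact convex set with a unique interior optimum, whose state Jacobian $A$ satisfies $\det(I-A)\neq0$. If $\det(I-A)<0$, as on the middle branch of an S-shaped steady-state curve, no such law exists for any memory. This holds even when the linearization is observable and a smooth state feedback is globally stabilizing.

The obstruction can be read from the plot of the steady states in the input–cost space. The lowest level that can be approached from above without crossing this plot is exactly the infimum of the worst equilibrium cost over continuous controllers with a compact convex state set. A converse is proven for fast-sampled plants whose steady states form a ball, given an observable linearization and a globally stabilizing Lipschitz state feedback. For almost every cost in a polynomial perturbation family that preserves the optimum, a continuous finite-memory stabilizer exists if and only if this level equals the optimal cost.

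## 1. Introduction

Economic model predictive control (MPC) optimizes the operating cost of a plant directly. Under strict dissipativity and suitable terminal conditions, it stabilizes the best steady state [2]. That steady state need not be open-loop stable. In an exothermic reactor, for instance, the most profitable temperature may lie between the extinguished and the ignited regimes.

In [1], Manzano, Muñoz de la Peña and Limon proposed an economic MPC whose only sensor is the cost. An autoregressive model, the *oracle*, predicts the cost from past costs and inputs. With a terminal equality constraint, their controller reproduces the state-based one and has the same domain of attraction. This is proven under the assumption that the oracle is exact and that all input sequences applied in closed loop make the plant observable. Later input–output designs also start from an exact autoregressive form [3] or from uniform observability [4].

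Without such an assumption, can a continuous function of past costs and inputs match the domain of attraction of state feedback? The cost is a special sensor, because the target is by definition the steady state with the lowest reading. We show that this fact has a global consequence. For the plants of Section 2, the results are as follows.

- Every continuous cost feedback with a compact convex state set has a closed-loop equilibrium whose cost is at least a level $\ell_e$, determined by the steady states alone. The bound is sharp (Theorem 1).
- At a saddle optimum, $\ell_e$ always exceeds the optimal cost, so these controllers cannot stabilize it globally (Corollary 1). A local stabilizer must create a second equilibrium in a set that does not depend on the controller (Theorem 2).
- Under the further hypotheses of Section 5 and for almost every cost, there is no other obstruction. If $\ell_e$ equals the optimal cost, a continuous finite-memory law reproduces a given state feedback after a bounded transient (Theorem 3).

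Degree arguments in stabilization are classical [9, 10], and [11] applies them to the equilibrium set under state feedback. The obstruction to global output feedback in [12] comes from finite escape times, which cannot occur here. Undesired stationary solutions are known for integral control with input multiplicity [13] and for extremum seeking [14].

The sign of $\det(I-A)$ also appears in parity interlacing [15] and in the odd-number limitation of delayed feedback [16]. Those restrictions are local and concern stable or specially structured controllers. The one found here also applies to internally unstable controllers that succeed locally.

On the constructive side, unobservable inputs are commonly handled by time-varying or hybrid feedback [5, 6, 7]. In [8], they are avoided for bilinear systems by a generic perturbation of the feedback. Our converse shares that aim and uses the perturbation method of delay embedding [17, 18]. We are not aware of earlier versions of the three theorems.

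Section 2 states the problem and Section 3 introduces the steady-state diagram. Section 4 proves the obstruction and Section 5 the converse. Section 6 works out an example. The appendices contain the topological results used and a genericity proof.

### Notation

The norm is Euclidean, and $\Pi_S$ is the projection onto a closed convex set $S$. A continuous $S$-valued map on a closed subset of a Euclidean space extends to the whole space, by Tietze's theorem followed by $\Pi_S$. Boundaries of subsets of $\mathcal U\times\mathbb R$ are taken relative to that set.

## 2. Problem formulation

Consider the plant

$$x(k+1)=f(x(k),u(k)),\qquad y(k)=\ell(x(k),u(k)),\tag{1}$$

where only the economic cost $y(k)\in\mathbb R$ is measured. We write $p=(x,u)$ and $\mathcal P=\mathcal X\times\mathcal U$.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^n$ is compact and convex, and $\mathcal U\subset\mathbb R^m$ is a compact convex polytope. The maps $f$ and $\ell$ are $C^2$ near $\mathcal P$, and $f(\mathcal P)\subseteq\mathcal X$.

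Let $\Sigma=\{p\in\mathcal P:f(p)=x\}$ be the set of steady states, and let $\ell_{\max}=\max_{\mathcal P}\ell$.

**Assumption 2.** The cost has a unique minimizer $p_s=(x_s,u_s)$ on $\Sigma$, with value $\ell_s$. It lies in the interior of $\mathcal P$, and $A=\partial_xf(p_s)$ satisfies $\det(I-A)\ne0$.

Uniqueness follows from the strict dissipativity assumed in [1], which is not otherwise needed. We call the optimum a *saddle* if $\det(I-A)<0$. Equivalently, $A$ has an odd number of real eigenvalues larger than one, counted with multiplicity.

### 2.1. Cost feedback

**Definition 1.** A *continuous cost feedback* is a system

$$\xi(k+1)=g(\xi(k),y(k)),\qquad u(k)=h(\xi(k)),\tag{2}$$

where $\Xi$ is a compact convex subset of a Euclidean space, and $g:\Xi\times\mathbb R\to\Xi$ and $h:\Xi\to\mathcal U$ are continuous. It *globally stabilizes the optimum* if the closed loop has an asymptotically stable equilibrium $(x_s,\xi_s)$, with $h(\xi_s)=u_s$, that attracts all of $\mathcal X\times\Xi$.

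The controllers of [1] are *finite-memory laws*

$$u(k)=\kappa(z(k)),\qquad z(k)=\big(y(k-1),\dots,y(k-M),u(k-1),\dots,u(k-M)\big).\tag{3}$$

Any such law with continuous $\kappa$ is of the form (2). Take $\Xi=\mathcal Y^M\times\mathcal U^M$ with $\mathcal Y=\ell(\mathcal P)$, and let $g$ shift the history and insert $\Pi_{\mathcal Y}(y)$ and $\kappa(z)$.

## 3. The steady-state diagram

The *steady-state diagram* is the compact set

$$\Gamma=\{(u,\ell(x,u)):(x,u)\in\Sigma\}\subset\mathcal U\times\mathbb R .$$

The components of its complement are relatively open and path connected, and their boundaries lie in $\Gamma$.

**Definition 2.** Let $\Omega$ be the component of $(\mathcal U\times\mathbb R)\setminus\Gamma$ that contains $\mathcal U\times(\ell_{\max},\infty)$, and let

$$\ell_e=\inf\{y:(u,y)\in\Omega\}.$$

The optimum is *exposed* if $\ell_e=\ell_s$.

We first describe the bottom of the diagram. By the implicit function theorem, $\Sigma$ is a graph $x=\bar x(u)$ near $p_s$. We take this piece small enough that it is interior to $\mathcal P$ and $\det(I-\partial_xf)$ has constant sign on it. Put $J(u)=\ell(\bar x(u),u)$.

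By compactness and uniqueness of the optimum, there is $\eta>0$ such that every steady state of cost at most $\ell_s+\eta$ lies on this graph. Let $V$ be a small ball around $u_s$ on which $J<\ell_s+\eta$. The set

$$\{(u,y):u\in V,\ J(u)<y<\ell_s+\eta\}$$

is connected and misses $\Gamma$. Denote by $B$ the component of the complement of $\Gamma$ that contains it.

**Lemma 1.** Let Assumptions 1 and 2 hold.

1. Every $(u,y)\in\Omega$ has $y>\ell_s$.
2. If the optimum is a saddle, then $\ell_e\ge\ell_s+\eta$.
3. The optimum is exposed if and only if $B=\Omega$.

*Proof.* For $(u,y)\notin\Gamma$, the map $f(\cdot,u):\mathcal X\to\mathcal X$ has no fixed point of cost $y$. Hence the fixed point index

$$w(u,y)=\operatorname{ind}\big(f(\cdot,u),\{x\in\mathcal X:\ell(x,u)<y\}\big)$$

is defined. By (A1) in Appendix A, it is constant along paths that avoid $\Gamma$ and equals $1$ for $y>\ell_{\max}$. Thus $w=1$ on $\Omega$. Every $(u,y)\in\Omega$ therefore admits a steady state with input $u$ and cost below $y$, which gives statement 1.

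If $y\le\ell_s+\eta$, the only fixed point that can be counted in $w(u,y)$ is $\bar x(u)$. Hence $w(u,y)\in\{0,\operatorname{sign}\det(I-A)\}$. At a saddle this excludes $w=1$, which gives statement 2.

If $B=\Omega$, then $(u_s,y)\in\Omega$ for all $y$ slightly above $\ell_s$, so the optimum is exposed. Conversely, let $(u_i,y_i)\in\Omega$ with $y_i\to\ell_s$. The corresponding steady states of cost below $y_i$ converge to $p_s$. For large $i$ we get $u_i\in V$ and $J(u_i)<y_i<\ell_s+\eta$. Thus $B$ meets $\Omega$, and they coincide. ∎

## 4. Limits of continuous cost feedback

### 4.1. Unavoidable equilibria

The next theorem gives $\ell_e$ its meaning for control.

**Theorem 1.** Let Assumptions 1 and 2 hold. Every continuous cost feedback has a closed-loop equilibrium of cost at least $\ell_e$. Conversely, for every $\varepsilon>0$ there is one, with $\Xi=[0,1]$, all of whose closed-loop equilibria have cost below $\ell_e+\varepsilon$.

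*Proof.* Feed the controller with a constant signal $y\in[\ell_s-1,\ell_{\max}+1]$. By Browder's theorem (A2), the set $\{(\xi,y):g(\xi,y)=\xi\}$ has a connected subset that reaches both ends of this interval. Its image under $(\xi,y)\mapsto(h(\xi),y)$ is connected. It meets $\Omega$ at the upper end and, by Lemma 1, the complement of $\Omega$ at the lower end.

The image therefore contains a point $(h(\xi),y)\in\partial\Omega\subseteq\Gamma$, and $y\ge\ell_e$. Choose a steady state $(x,h(\xi))$ of cost $y$. Since $g(\xi,y)=\xi$, the pair $(x,\xi)$ is a closed-loop equilibrium.

For the converse, pick a point of $\Omega$ of height below $\ell_e+\varepsilon$. Let $(\tilde u(\xi),\tilde y(\xi))$, $\xi\in[0,1]$, be a path that starts below height $\ell_s$, rises vertically to this point, and continues in $\Omega$ to a height above $\ell_{\max}$. Define

$$g(\xi,y)=\Pi_{[0,1]}\big(\xi+y-\tilde y(\xi)\big),\qquad h(\xi)=\tilde u(\xi).$$

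At an equilibrium, $\tilde y(0)<y<\tilde y(1)$, which rules out $\xi=0$ and $\xi=1$. Hence $y=\tilde y(\xi)$, so the path meets $\Gamma$ at $\xi$. This can happen only on the vertical part, where $y<\ell_e+\varepsilon$. ∎

Together with statement 2 of Lemma 1, this gives the main obstruction.

**Corollary 1.** Let Assumptions 1 and 2 hold. If the optimum is a saddle, no continuous cost feedback globally stabilizes it. Each one has an equilibrium whose excess cost is at least $\ell_e-\ell_s>0$, a number that does not depend on the controller or its memory.

### 4.2. Domain of attraction

The equilibrium in Theorem 1 might be far from the operating region. A controller that stabilizes the optimum locally must also have one on the boundary of the region $B$ just above it.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that the optimum is not exposed. Let a continuous cost feedback have an asymptotically stable equilibrium $e=(x_s,\xi_s)$ with $h(\xi_s)=u_s$. Then the closed loop has a second equilibrium whose input–cost pair lies on $\partial B$. For a finite-memory law, this equilibrium is not optimal.

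*Proof.* Add an offset $b\in[0,\bar b]$ to the sensor, with $\bar b>\ell_{\max}-\ell_s$. The closed-loop map becomes

$$\Phi_b(x,\xi)=\big(f(x,h(\xi)),\,g(\xi,\ell(x,h(\xi))+b)\big).$$

Let $S$ be the component of $(e,0)$ in $\{(x,\xi,b):\Phi_b(x,\xi)=(x,\xi)\}$. On $S$ define

$$\psi(x,\xi,b)=\big(h(\xi),\,\ell(x,h(\xi))+b\big).$$

By (A3) and (A4), $S$ contains a point with $b=\bar b$ or a second point with $b=0$. Its image lies in $\Omega$ or in $\Gamma$, respectively. Since $B\ne\Omega$, this image is outside $B$.

The fixed point $e$ of $\Phi_0$ is isolated. All other points of $S$ near $(e,0)$ therefore have $b>0$, and their images $(u,J(u)+b)$ lie in $B$. If no point of $S\setminus\{(e,0)\}$ were mapped to $\partial B$, then $\{(e,0)\}\cup\psi^{-1}(B)$ would be a proper open and closed subset of $S$. This is impossible.

So some $(x,\xi,b)\ne(e,0)$ in $S$ has image $(u,y)\in\partial B\subseteq\Gamma$. Choose a steady state $(x',u)$ of cost $y$. Then $(x',\xi)$ is a fixed point of $\Phi_0$. If $y>\ell_s$, it differs from $e$. If $y=\ell_s$, then $b=0$ and $(x,u)=p_s$, so $\xi\ne\xi_s$. The latter case cannot occur for (3), whose equilibrium history is determined by $(u,y)$. ∎

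### 4.3. Consequences for oracle-based economic MPC

Consider the formulation of [1] without terminal constraint. It minimizes, over $\mathcal U^N$, the sum of $N$ costs predicted by the oracle plus a terminal cost.

**Corollary 2.** Let Assumptions 1 and 2 hold, and suppose that the optimum is not exposed.

1. For every continuous oracle, continuous terminal cost and horizon, either the optimal first input is not unique at the history of some steady state, or the closed loop has an equilibrium of cost at least $\ell_e$.
2. If some continuous state feedback $\mathcal X\to\mathcal U$ has $p_s$ as its only equilibrium, then two different steady states have the same input and the same cost.

*Proof.* Any continuous $\sigma:\Gamma\to\mathcal U$ extends to $\mathcal U\times\mathbb R$. Applying Theorem 1 to the law $u(k)=\sigma(u(k-1),y(k-1))$ gives

$$\sigma(u,y)=u\quad\text{for some }(u,y)\in\Gamma\text{ with }y\ge\ell_e.\tag{4}$$

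If the optimal first input is unique at every steady-state history, it defines a continuous map on $\Gamma$ by Berge's maximum theorem. Then (4) gives statement 1.

If statement 2 failed, $\Sigma\to\Gamma$ would be a continuous bijection of compact sets. The state feedback would then define a continuous map on $\Gamma$ contradicting (4). ∎

If some input sequence distinguishes the two steady states in statement 2, no oracle of any memory is exact for all inputs. Indeed, at the first instant when their costs differ, their histories and current inputs agree. This does not contradict the closed-loop equivalence in [1], which assumes that such histories are avoided.

## 5. Stabilization of exposed optima

Theorem 1 concerns equilibria only. We now show that, for a class of plants, exposure is also sufficient for global stabilization. Put

$$d=2n+m+1,\qquad L=2d+2 .$$

**Assumption 3.**

1. $\Sigma$ is homeomorphic to a closed $m$-ball, whose boundary sphere is the set of steady states with $u\in\partial\mathcal U$.
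2. The pair $(A,\partial_x\ell(p_s))$ is observable.
3. A $K$-Lipschitz state feedback $\kappa_x:\mathcal X\to\mathcal U$, with $\kappa_x(x_s)=u_s$, makes $x_s$ asymptotically stable with domain of attraction $\mathcal X$.
4. There is $\tau>0$ with $\tau(1+K)L^3<1$ such that, on $\mathcal P$,
$$\|(f(p)-x)-(f(p')-x')\|\le\tau\,(\|x-x'\|+\|u-u'\|).$$

Condition 1 allows S-shaped curves and folded surfaces, but excludes isolated branches. Condition 4 expresses fast sampling. It implies that $f(\cdot,u)$ is injective and that $\partial_xf$ is invertible.

Let $\mathcal C$ be the vector space of polynomials $c(p)=\|p-p_s\|^2q(p)$ with $\deg q\le2L$, and write $\ell_c=\ell+c$. Call $c$ *admissible* if $p_s$ is the unique minimizer of $\ell_c$ on $\Sigma$. Admissible perturbations preserve Assumptions 1–3. All small $c$ are admissible if $\ell-\ell_s$ grows quadratically on $\Sigma$.

**Theorem 3.** Let Assumptions 1–3 hold. For Lebesgue-almost every admissible $c\in\mathcal C$, the following are equivalent for the cost $\ell_c$.

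- (a) The optimum is exposed.
- (b) A continuous cost feedback globally stabilizes the optimum.
- (c) A continuous finite-memory law globally stabilizes the optimum and, for some $k_*$, satisfies $u(k)=\kappa_x(x(k))$ for all $k\ge k_*$ and all initial conditions.

Clearly (c) implies (b), and (b) implies (a) by Theorem 1. For the remaining implication, we deform a law that needs no state estimate into $\kappa_x$, without creating equilibria. The controller will move slowly along this deformation while it can identify the state, and retreat when it cannot.

In Lemmas 2–5, Assumptions 1–3 hold and the optimum is exposed for $\ell$.

### 5.1. A deformation without spurious equilibria

**Lemma 2.** There are $y_*>\ell_s$ and a Lipschitz map $\sigma:\mathcal U\times\mathbb R\to\mathcal U$ such that $\sigma(u,y)=u_s$ for $y\le y_*$, and $\sigma(u,y)\ne u$ on $\Gamma\setminus\{(u_s,\ell_s)\}$.

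*Proof.* By Lemma 1, a point $(u_s,y)$ with $\ell_s<y<\ell_s+\eta$ can be joined in $\Omega$ to $(u_s,\ell_{\max}+1)$. After a slight contraction towards $u=u_s$, the path avoids $\partial\mathcal U\times\mathbb R$. Choose $y_0>\ell_s$ below all its heights and $y_1$ above them, and prolong it vertically at both ends.

Polygonal approximation and removal of loops give a simple polygonal arc $\Lambda\subset\Omega$ from $(u_s,y_0)$ to $(u_s,y_1)$. Apart from its ends, it is interior to $Q=\mathcal U\times[y_0,y_1]$. Let $Q_0=\mathcal U\times\{y_0\}$, and set

$$W=Q\setminus\Lambda,\qquad W_0=(Q_0\setminus\Lambda)\cup(\partial\mathcal U\times[y_0,y_1]).$$

A regular neighbourhood of $\Lambda$ is the product of an $m$-disk and $\Lambda$. By excision, the inclusion $(Q_0,Q_0\setminus\Lambda)\to(Q,W)$ is a homology isomorphism. Since $Q_0$ and $Q$ are contractible, the inclusion $Q_0\setminus\Lambda\to W$ is one too. The set $W_0$ deformation retracts onto $Q_0\setminus\Lambda$, so $H_*(W,W_0)=0$. By (A5), the map $u_s-u$ on $W_0$ extends to a continuous $\nu:W\to\mathbb R^m\setminus\{0\}$.

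Set $\sigma=\Pi_{\mathcal U}(u+\nu)$ on $\Gamma\cap Q$, and $\sigma=u_s$ on $\mathbb R^m\times(-\infty,y_0]$. These definitions agree where both apply.

On $\Gamma\cap Q$ we have $\sigma\ne u$. For interior $u$ this follows from $\nu\ne0$, and for $u\in\partial\mathcal U$ from $\sigma=u_s$. Below height $y_0<\ell_s+\eta$, the only point of $\Gamma$ with input $u_s$ is the optimum.

Extend $\sigma$ to a continuous $\mathcal U$-valued map on $\mathbb R^{m+1}$, fix $y_*\in(\ell_s,y_0)$, and mollify. For a small mollification radius, the result still equals $u_s$ for $y\le y_*$ and differs from $u$ on the compact set $\Gamma\cap\{y\ge y_*\}$. ∎

**Lemma 3.** There are an open ball $\mathcal C_0\subset\mathcal C$ around $0$ and a Lipschitz map $(t,p,y)\mapsto s_t(p,y)\in\mathbb R^m$ on $[0,1]\times\mathcal P\times\mathbb R$ such that:

1. $u+s_t(p,y)\in\mathcal U$;
2. $s_0=\sigma(u,y)-u$ and $s_1=\kappa_x(x)-u$;
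3. for all $c\in\mathcal C_0$, $t\in[0,1]$ and $p\in\Sigma$, the vector $s_t(p,\ell_c(p))$ vanishes if and only if $p=p_s$.

*Proof.* Call a continuous map $\mu:\Sigma\setminus\{p_s\}\to\mathcal U$ *free* if $\mu(p)\ne u$ everywhere. The maps $\mu_0(p)=\sigma(u,\ell(p))$ and $\mu_1(p)=\kappa_x(x)$ are free. We first join them through free maps.

If $u\in\partial\mathcal U$, the segment from $\mu_i(p)$ to the interior point $u_s$ avoids $u$. By compactness this remains true on a collar of $\partial\Sigma$. Using a cutoff, we can thus deform both maps freely until they equal $u_s$ on a thinner collar.

The closure of the rest of $\Sigma$ is a ball $D$ around $p_s$, on which $u$ is interior to $\mathcal U$. Let $r_t$ be a strong deformation retraction of $D\setminus\{p_s\}$ onto $\partial D$. Write $\nu_i(p)=\mu_i(p)-u$ for the deformed maps. Then

$$p\mapsto\Pi_{\mathcal U}\big(u+\nu_i(r_t(p))\big)$$

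is a free homotopy, constant on $\partial D$, whose final map does not depend on $i$. This yields a free homotopy $\mu_t$ between the original maps.

Next we make it Lipschitz. The inequality $(\mu'-u)^T(\mu_t(p)-u)>0$ is open, and convex in $\mu'$. Near each point of $[0,1]\times(\Sigma\setminus\{p_s\})$, it is satisfied by a constant $\mu'\in\mathcal U$. A partition of unity gives a locally Lipschitz $\mu':[0,1]\times(\mathcal P\setminus\{p_s\})\to\mathcal U$ that satisfies it whenever $p\in\Sigma\setminus\{p_s\}$.

Let $\lambda(r)$ be the Lipschitz constant of $\mu'-u$ on $\{\|p-p_s\|\ge r\}$. Define

$$\tilde s_t(p)=\varphi(\|p-p_s\|)\,(\mu'_t(p)-u),\qquad \varphi(r)=\min\Big\{1,\int_0^r\frac{d\rho}{1+\lambda(\rho)}\Big\},$$

with $\tilde s_t(p_s)=0$. The function $\varphi$ is 1-Lipschitz, is positive for $r>0$, and satisfies $\varphi(r)\lambda(r)\le r$. Hence $\tilde s$ is Lipschitz.

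Finally, let $s_t$ be the concatenation of four paths:

- the segment from $\sigma(u,y)-u$ to $\sigma(u,\ell(p))-u$;
- the segment from there to $\tilde s_0$;
- the homotopy $\tilde s_t$;
- the segment from $\tilde s_1$ to $\kappa_x(x)-u$.

Properties 1 and 2 follow from convexity and the construction, and all four paths vanish at $(p_s,\ell_s)$. The last three do not vanish on $\Sigma\setminus\{p_s\}$, by the inner product inequality.

On the first path, take $y=\ell_c(p)$ with $c$ small. In a fixed neighbourhood of $p_s$ in $\Sigma$, both ends equal $u_s-u$, which vanishes only at $p_s$. On the rest of $\Sigma$, the ends are uniformly close and bounded away from zero. This proves property 3. ∎

Choose $\varepsilon\in(0,1]$ such that $p\mapsto\varepsilon s_t(p,\ell_c(p))$ is $\tau$-Lipschitz for all $t$ and all $c\in\mathcal C_0$. For $\alpha\in[0,1]$, put $t=\min\{2\alpha,1\}$ and $\beta=\max\{2\alpha-1,0\}$, and define

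$$G_\alpha(p,y)=(1-\beta)\big(u+\varepsilon s_t(p,y)\big)+\beta\,\kappa_x(f(p)),\qquad F_\alpha(p)=\big(f(p),G_\alpha(p,\ell_c(p))\big).\tag{5}$$

The map $F_\alpha$ sends $\mathcal P$ into itself. The law $G_0$ depends only on $(u,y)$, while $G_1$ applies $\kappa_x$ to the successor state.

The next lemma is in the spirit of Yorke's lower bound on periods [19].

**Lemma 4.** For $c\in\mathcal C_0$ and $\alpha\in[0,1]$, the only fixed point of $F_\alpha$ is $p_s$. Neither $F_\alpha$ nor $f(\cdot,u_s)$ has an orbit of least period $r$ with $2\le r\le L$.

*Proof.* Fixed points lie in $\Sigma$. There, $G_\alpha-u$ is a positive multiple of $s_t$, so the first claim follows from Lemma 3.

On an orbit of period $r$, let $a_j=x_{j+1}-x_j$, $b_j=u_{j+1}-u_j$ and $\Delta=\max_j(\|a_j\|+\|b_j\|)$. We have $\|a_{j+1}-a_j\|\le\tau\Delta$, and the $a_j$ sum to zero over a period. Hence $\|a_j\|\le r\tau\Delta$. By (5),

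$$\|b_{j+1}-(1-\beta)b_j\|\le\tau\Delta+K\|a_{j+1}\|\le(1+Kr)\tau\Delta .$$

Thus $b_{j+i}$ is within $i(1+Kr)\tau\Delta$ of $(1-\beta)^ib_j$. Sum over $i=0,\dots,r-1$. Since the $b_j$ sum to zero and $\sum_i(1-\beta)^i\ge1$, we obtain

$$\|b_j\|\le\tfrac12r(r-1)(1+Kr)\tau\Delta .$$

Therefore $\Delta\le\tau(1+K)r^3\Delta$, which forces $\Delta=0$. For $f(\cdot,u_s)$, the same argument applies with $b_j=0$. ∎

Call $\omega=(x_0,u_0,\dots,u_{2L-1})\in\mathcal X\times\mathcal U^{2L}$ an *experiment*. Its *record* $H(\omega)$ consists of its $2L$ inputs and the resulting $2L$ values of $\ell_c$. Let $\mathcal S$ be the compact set of experiments generated by orbits $p_j=F_\alpha^j(p_0)$, with $p_0\in\mathcal P$ and constant $\alpha\in[0,1]$.

**Lemma 5.** For almost every admissible $c\in\mathcal C_0$, the set $\mathcal S$ has a neighbourhood $\mathcal N$ in $\mathcal X\times\mathcal U^{2L}$ with the following property. If $\omega\in\mathcal N$ and $\omega'$ is any experiment with $H(\omega')=H(\omega)$, then $\omega'=\omega$.

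The proof is in Appendix B.

### 5.2. The finite-memory controller

*Proof of Theorem 3, (a) implies (c).* Lemmas 2–5 can be applied with any admissible cost whose optimum is exposed in place of $\ell$. Countably many of the resulting balls cover all such costs. It therefore suffices to prove (c) when the conclusion of Lemma 5 holds.

*Step 1: the law.* Choose compact sets with

$$\mathcal S\subset\operatorname{int}\mathcal N_1,\qquad \mathcal N_1\subset\operatorname{int}\mathcal N_2,\qquad \mathcal N_2\subset\mathcal N,$$

where interiors are relative to $\mathcal X\times\mathcal U^{2L}$. The records of $\mathcal N_1$ and those of the complement of $\operatorname{int}\mathcal N_2$ form disjoint compact sets. Let $\chi:(\mathcal U\times\mathbb R)^{2L}\to[0,1]$ be continuous, equal to $1$ on the first set and to $0$ on the second.

On $H(\mathcal N_2)$, the last state $x_{2L-1}$ is a continuous function of the record. Extend it to a continuous $\mathcal X$-valued map $\hat x$. This estimate is exact for every experiment whose record has $\chi>0$.

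Let $\chi(k)$ and $\hat x(k-1)$ be the values of these maps on the data of instants $k-2L,\dots,k-1$. For an integer $T$ to be chosen, set

$$\alpha(k)=\min_{0\le j\le T}\{\chi(k-j)+j/T\},\qquad u(k)=G_{\alpha(k)}\big((\hat x(k-1),u(k-1)),\,y(k-1)\big).\tag{6}$$

This is a continuous law (3) with memory $2L+T$. Since $0\le\chi\le1$,

$$\alpha(k+1)=\min\{\chi(k+1),\ \alpha(k)+1/T\}.\tag{7}$$

For $k\ge2L$, the last $2L$ data come from the plant. If $\alpha(k)>0$, then $\chi(k)>0$ and the estimate is exact. If $\alpha(k)=0$, the estimate is not used. In both cases

$$p(k)=F_{\alpha(k)}(p(k-1)),\qquad k\ge2L.\tag{8}$$

*Step 2: $\alpha$ reaches one.* By (8) and uniform continuity, there is $\delta>0$, independent of $T$, with the following property. If $k\ge4L$ and the total variation of $\alpha$ on $[k-2L,k-1]$ is at most $\delta$, then the experiment on this interval lies in $\mathcal N_1$, and so $\chi(k)=1$.

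Choose positive integers $R$ and $T$ with $1/R+6L/T\le\delta$. By (7), $\alpha$ rises by at most $1/T$ per step. Since it stays in $[0,1]$, its total variation on $[2L,2L+2LR]$ is at most $1+4LR/T$. One of the $R$ consecutive blocks $[k_0,k_0+2L]$ of this interval therefore has variation at most $1/R+4L/T$.

We claim that $\chi(k)=1$ for every $k>k_0+2L$. Suppose this holds at all instants strictly between $k_0+2L$ and $k$. By (7), the increments of $\alpha$ at those instants lie in $[0,1/T]$. The variation on $[k-2L,k-1]$ is then at most $1/R+6L/T\le\delta$, so $\chi(k)=1$. The claim follows by induction.

By (7), $\alpha(k)=1$ for all $k\ge k_*=2L(R+1)+T$. From then on, (8) gives $u(k)=\kappa_x(x(k))$.

*Step 3: stability.* By Assumption 3, every trajectory converges to $x_s$, and its history converges to the constant optimal history $z_s$. The constant experiment at $p_s$ belongs to $\mathcal S$, so $(x_s,z_s)$ is an equilibrium. The closed-loop map is continuous, so trajectories starting near this equilibrium remain near it up to time $k_*$. Afterwards they remain near it by stability of the state feedback. ∎

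**Remark 1.** The law (6) measures only the cost, but its construction uses $f$ and $\ell$. Theorem 3 is an existence result and does not bound the memory in terms of $n$. If $\kappa_x$ is an economic MPC law satisfying Assumption 3, it recovers the equivalence of [1] after a bounded transient, with no hypothesis on the applied inputs.

## 6. Case study

### 6.1. The plant

Consider the cubic model of an ignition–extinction curve,

$$f(x,u)=x+\tau_sv,\qquad v=x-x^3+u,\qquad\mathcal X=[-2,2],\quad\mathcal U=[-6,6],$$

with $0<\tau_s<1/11$. The map $f$ increases in both arguments and $f(\pm2,\pm6)=\pm2$, so $\mathcal X$ is invariant. Take

$$\ell(x,u)=(x-a)^2+\gamma(v+v^2),\qquad |a|<2,\quad 3a^2\ne1,\quad 0<\gamma<1/150 .$$

The optimum is $x_s=a$, with $\ell_s=0$. The usual design conditions hold:

- The storage function $\gamma x/\tau_s$ gives the rotated cost $(x-a)^2+\gamma v^2$, so the problem is strictly dissipative.
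- On $\mathcal P$ we have $\partial_x^2\ell\ge2-300\gamma>0$, so the cost is Morse in $x$, as required in [1].
- The linearization is observable, since $\partial_x\ell(p_s)=\gamma(1-3a^2)\ne0$.
- The feedback $\kappa_x(x)=x^3-2x+a$ takes values in $\mathcal U$ and gives $x(k+1)-a=(1-\tau_s)(x(k)-a)$.

Since $1-A=\tau_s(3a^2-1)$, the optimum is a saddle exactly when $3a^2<1$. The diagram is the curve $x\mapsto(x^3-x,(x-a)^2)$. Two distinct states have the same image exactly when they are $a\pm r$ with $r^2=1-3a^2>0$.

### 6.2. Optimum on the middle branch

Let $3a^2<1$. The states with $|x-a|\le r$ trace a loop, with the optimum at its bottom and the crossing at height $r^2$. The states with $|x-a|\ge r$ trace a simple arc from $u=-6$ to $u=6$, whose lowest point is the crossing. Thus $\Omega$ is the region above this arc, $B$ is the inside of the loop, and

$$\ell_e=1-3a^2 .$$

Every continuous cost feedback has an equilibrium with at least this cost. By Theorem 2, every continuous finite-memory law that stabilizes the optimum locally also has an equilibrium with

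$$0<|x-a|\le\sqrt{1-3a^2}.$$

As the optimum approaches a fold, this distance tends to zero, whatever the memory. The state feedback remains globally stabilizing, with an unchanged rate.

### 6.3. Optimum on an outer branch

Let $3a^2>1$. The diagram is a smoothly embedded arc across $\mathcal U\times\mathbb R$, and it remains so under small perturbations in $\mathcal C$. Hence the optimum is exposed. Assumption 3 holds for small $\tau_s$, and the cost grows quadratically on $\Sigma$. Theorem 3 then gives a continuous finite-memory global stabilizer for almost every small $c\in\mathcal C$.

**Remark 2.** Open-loop stability of the optimum does not imply exposure. Take $v=u-x(x^2-1)(x^2-4)$ and $\ell=x^2+v^2$ on $[-3,3]\times[-120,120]$, with $\tau_s$ small. The optimum $x=0$ is stable. The steady states $x=\pm2$ share their input and cost, so those with $|x|\ge2$ trace a path across the diagram at heights at least $4$. Hence $\ell_e\ge4$.

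## 7. Conclusion

Under Assumptions 1 and 2, the steady-state diagram determines the best bound on equilibrium cost that continuous cost feedback can guarantee. At a saddle optimum this bound is strictly worse than the optimal cost. A longer memory or a more accurate oracle does not close the gap. A globally stabilizing design must leave this class of controllers, for example by switching, using a clock or adding a sensor.

Under Assumption 3 and for almost every admissible cost, exposure is necessary and sufficient for global stabilization by a continuous finite-memory law. We have not determined whether this equivalence extends to slow sampling or to steady-state sets that are not balls.

## Appendix A. Results used from topology

Let $Z$ be a nonempty compact convex subset of a Euclidean space, and let $\Phi_b:Z\to Z$, $b\in[b_0,b_1]$, be a jointly continuous family. Write $\mathrm{Fix}=\{(z,b):\Phi_b(z)=z\}$.

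**(A1) Fixed point index** [20]. An integer $\operatorname{ind}(\Phi_b,O)$ is defined for each relatively open $O\subseteq Z$ with no fixed point on its relative boundary. It equals $1$ for $O=Z$, and $0$ if $O$ contains no fixed point. It equals $\operatorname{sign}\det(I-D\Phi_b(z))$ if the only fixed point $z$ in $O$ is interior and nondegenerate. If $O\subseteq Z\times[b_0,b_1]$ is relatively open and its relative boundary misses $\mathrm{Fix}$, the index on the slice $O_b$ does not depend on $b$.

**(A2) Browder's theorem** [21]. The set $\mathrm{Fix}$ has a connected subset that meets both $b=b_0$ and $b=b_1$.

**(A3) Stable fixed points** [10]. An asymptotically stable fixed point is isolated and has index $1$. Boundary points of $Z$ are covered by composing the map with $\Pi_Z$.

**(A4) Leray–Schauder continuation** (see [20, 22]). If $z$ is an isolated fixed point of $\Phi_{b_0}$ with nonzero index, the component of $(z,b_0)$ in $\mathrm{Fix}$ contains a point with $b=b_1$ or another point with $b=b_0$.

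**(A5) Extension.** If $(W,W_0)$ is a polyhedral pair with $H_*(W,W_0;\mathbb Z)=0$, every continuous map $W_0\to\mathbb R^m\setminus\{0\}$ extends to $W$. For $m\ge2$ this follows from [23, Corollary 4.73] and the universal coefficient theorem. For $m=1$, each component of $W$ contains exactly one component of $W_0$, and Tietze's theorem applies on each.

## Appendix B. Proof of Lemma 5

Let $p_j=(x_j,u_j)=F_\alpha^j(p_0)$. We consider two systems of equations $E_j(\theta,c)=0$, $0\le j<L$, with unknown $\theta$ in a subset of $\mathbb R^d$.

**System I.** Here $\theta=(\alpha,p_0,x_0')$ with $x_0'\in\mathcal X\setminus\{x_0\}$. Let $p_j'=(x_j',u_j)$ be the trajectory from $x_0'$ under the same inputs, and put

$$E_j=\ell_c(p_j)-\ell_c(p_j').$$

We require that the points $p_j,p_j'$, $j<L$, include at least $L-1$ distinct points other than $p_s$.

**System II.** Here $\theta=(\alpha,p_0,v_0)$ with $\|v_0\|=1$. Let $v_{j+1}=\partial_xf(p_j)v_j$, and put

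$$E_j=\partial_x\ell_c(p_j)v_j .$$

We require that $p_0,\dots,p_{L-1}$ be distinct.

Both requirements are open, and $E$ is locally Lipschitz in $(\theta,c)$. Note that the orbit itself depends on $c$, through the feedback.

*Step 1: a lower bound.* We claim that, near each solution, there are a $(d+1)$-dimensional subspace $\mathcal V\subset\mathcal C$ and $\rho>0$ such that

$$\|E(\theta,c+e)-E(\theta,c)\|\ge\rho\|e\|\qquad\text{for small }e\in\mathcal V.\tag{9}$$

In System I, $p_j\ne p_j'$ for all $j$, by injectivity of $f(\cdot,u)$. Each instant contributes at most two new points, and $L-1=2d+1$. Hence there are instants $j_0<\dots<j_d$ at which a point $q_i\ne p_s$ appears for the first time. By interpolation, choose $e_i\in\mathcal C$ equal to $1$ at $q_i$ and to $0$ at the other listed points. Let $e=\sum_it_ie_i$.

Below, $o(1)$ denotes a quantity that tends to zero uniformly as the neighbourhood of the solution shrinks. The functions $e_i,\dots,e_d$ are $o(1)$ at all points visited before instant $j_i$. The recursion (5) is Lipschitz, so replacing $c$ by $c+e$ moves $p_{j_i}$ and $p'_{j_i}$ by

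$$O\Big(\sum_{l<i}|t_l|\Big)+o(1)\|t\|.$$

Consequently $E_{j_i}$ changes by $\pm t_i+O(\sum_{l<i}|t_l|)+o(1)\|t\|$. Solving these triangular estimates successively gives

$$\|t\|\le O\big(\|E(\theta,c+e)-E(\theta,c)\|\big)+o(1)\|t\|,$$

which is (9).

In System II, the points $p_0,\dots,p_d$ differ from the fixed point $p_s$, and every $v_j$ is nonzero. For $0\le i\le d$, choose $e_i\in\mathcal C$ that vanishes at all $p_j$ and satisfies $\partial_xe_i(p_j)v_j=\delta_{ij}$, for $j<L$. A suitable affine function times $\|p-p_s\|^2\prod_{j\ne i}\|p-p_j\|^2$ does this. Now the orbit moves by $o(1)\|t\|$, and $E_i$ changes by $t_i+o(1)\|t\|$. Again (9) follows.

*Step 2: almost no $c$ admits a solution.* Work in a compact product neighbourhood where (9) holds. Two solutions $(\theta,c)$ and $(\theta',c')$ with $c'-c\in\mathcal V$ satisfy

$$\rho\|c'-c\|\le\|E(\theta,c')\|=\|E(\theta,c')-E(\theta',c')\|\le\operatorname{Lip}(E)\,\|\theta-\theta'\|.$$

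On each translate of $\mathcal V$, the values of $c$ that admit a solution thus form a Lipschitz image of a subset of $\mathbb R^d$. This image is null in dimension $d+1$. By Fubini's theorem and a countable cover, almost every $c\in\mathcal C_0$ admits no solution of either system. Fix such a $c$ that is admissible.

*Step 3: experiments in $\mathcal S$.* We show that an experiment in $\mathcal S$ shares its record with no other experiment, and that $\partial H/\partial x_0$ is injective there. If $p_0,\dots,p_{L-1}$ are distinct, both claims follow from Step 2.

Otherwise, Lemma 4 gives $p_j=p_s$ for all $j\ge L$. Injectivity of the derivative then follows from the invertibility of $\partial_xf$ and the observability of the linearization.

In this case, a different experiment with the same record would have $x_L'\ne x_s$, and cost $\ell_s$ under the input $u_s$ for $L$ further steps. If $x_L'$ were a fixed point of $f(\cdot,u_s)$, this would contradict admissibility. If not, $x_L',\dots,x_{2L-1}'$ would be distinct, by injectivity and Lemma 4. Then $(\alpha,p_s,x_L')$ would solve System I, which is impossible.

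*Step 4: a neighbourhood of $\mathcal S$.* If the lemma failed, there would be experiments $\omega_i\ne\omega_i'$ with equal records and, along a subsequence, $\omega_i\to\omega\in\mathcal S$ and $\omega_i'\to\omega'$. Step 3 gives $\omega'=\omega$. Each pair has the same inputs. A limit of the normalized differences of their initial states is therefore a unit vector in the kernel of $\partial H/\partial x_0$ at $\omega$. This contradicts Step 3. ∎
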